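# Sharp thresholds in the order of the derivative for the integrated squared error of the Nadaraya-Watson estimator

Claude

*Autonomous unpublished manuscript*

## Abstract

The integrated squared error of the $k$-th derivative of the Nadaraya-Watson estimator is studied for $k\to\infty$, $k=O(\log^2n)$. The kernel is Gaussian, the design is uniform, the regression function is analytic and of polynomial growth in a strip, the errors are homoscedastic with all moments finite, and $h=n^{-\beta+o(1)}$ with $0<\beta<1/2$. In this setting the central limit theorem known for the first two derivatives holds with its usual constants if and only if $2^k=o(nh^{3/2})$. A normal limit exists under some normalisation if and only if $\limsup k/(\log(nh)\log(1/h))\le1/2$. If this ratio tends to $\theta>1/2$, the limit is stable with index $1/\theta$.

*Key words:* central limit theorem, derivative estimation, integrated squared error, Nadaraya-Watson estimate, stable law

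## 1 Introduction

Limit theorems for integrated squared errors go back to Bickel and Rosenblatt (1973), who treat density estimates by strong approximation. Hall (1984a) uses martingale methods instead. Regression estimates are considered by Konakov (1978) and Hall (1984b), and data-dependent bandwidths by Liero (1992). Birke (2006) extends the theory to derivatives. For the Nadaraya-Watson estimate $\hat m$ and $k=1,2$ she proves the asymptotic normality of weighted versions of

$$T_n=\int_A(\hat m^{(k)}(x)-m^{(k)}(x))^2\,dx .$$

Her proof rests on the fact that all terms in which the denominator of $\hat m$ is differentiated are negligible. Her condition $nh^{3/2+k}\to\infty$, read for general $k$, admits only bounded orders when $h$ is a power of $n$.

The present paper determines how many derivatives such a theorem can take, in the example of a uniform design and the Gaussian kernel. To our knowledge, limit laws for $T_n$ have so far been obtained only for fixed $k$. There are two thresholds. For $h=n^{-1/5}$, Birke's centring and scaling remain correct exactly as long as $0.7\log_2n-k\to\infty$. With other constants, normality persists up to $k\sim\frac2{25}\log^2n$, and it fails at every larger multiple of $\log^2n$.

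The failure is not caused by heavy-tailed errors or by a sparse design, since each window contains more than $\sqrt n$ observations. It comes from the denominator at complex arguments. That complex poles govern high derivatives is a classical observation of Pólya (1922). Informally, $T_n$ behaves like a sum of $1/h$ exponential variables, each raised to the power $k/\log(nh)$. For power sums of independent variables, the transition from normal to stable limits is due to Schlather (2001), Ben Arous, Bogachev and Molchanov (2005) and Janßen (2010). Their results do not apply here, because several dependent, oscillating powers contribute at once. We obtain the required tail behaviour from a translation in the imaginary direction.

## 2 Limit theorems for the integrated squared error

Let $X_1,\dots,X_n$ be independent and uniform on $[0,1]$, and let $A\subset(0,1)$ be a compact interval of length $|A|>0$. The observations are

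$$Y_i=m(X_i)+\varepsilon_i .$$

The errors are i.i.d. and independent of the design, with mean $0$, variance $1$ and finite moments of all orders. The function $m$ is holomorphic and of at most polynomial growth in a horizontal strip around the real axis. Polynomials, trigonometric polynomials and logistic curves are examples. The estimate is

$$\hat m(x)=\frac{\sum_iK((x-X_i)/h)Y_i}{\sum_iK((x-X_i)/h)},\qquad K(u)=(2\pi)^{-1/2}e^{-u^2/2}.$$

These conditions are assumed throughout, together with

$$h=n^{-\beta+o(1)}\ \text{ for some }0<\beta<\tfrac12,\qquad k=k_n\to\infty,\qquad k=O(\log^2n).\tag{1}$$

In this model the constants of Birke (2006, Theorem 2 and Corollary 2) are

$$B_{n,k}=\frac{|A|}{nh^{2k+1}}\int K^{(k)}(u)^2du,\qquad \alpha_{1,k}=2|A|\int\Big(\int K^{(k)}(x)K^{(k)}(x+y)dx\Big)^2dy .$$

The first result gives their exact range of validity.

**Theorem 1** *Suppose that $|A|^{1/2}(2\sqrt\pi)^{-3/2}\,2^k/(nh^{3/2})\to\lambda\in[0,\infty]$. If $\lambda<\infty$, then*

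$$nh^{2k+1/2}\alpha_{1,k}^{-1/2}(T_n-B_{n,k})\xrightarrow{\mathcal D}\mathcal N(\lambda,1).$$

*If $\lambda=\infty$, the left-hand side tends to $+\infty$ in probability.*

To go beyond this range, put

$$\nu=2\sqrt\pi\,nh,\qquad \kappa=\frac k{\log\nu},\qquad J=\lceil2\kappa\rceil+1,\qquad \theta_n=\frac{k}{\log(nh)\log(1/h)},$$

$$Q_n=\sum_{j=1}^J(j-1)!\,j^k\nu^{1-j}.\tag{2}$$

**Theorem 2** *If $\limsup\theta_n<1/2$, there are constants $\sigma_n=h^{1/2}2^\kappa n^{o(1)}\to0$ such that*

$$\sigma_n^{-1}\Big(\frac{T_n}{B_{n,k}Q_n}-1\Big)\xrightarrow{\mathcal D}\mathcal N(0,1).$$

Comparing consecutive terms of (2) shows that the leading term of $T_n$ changes infinitely often as the order increases.

**Corollary 1** *Let $j\ge2$ be an integer. If $k/\log(nh)$ has a limit strictly between $1/\log\frac j{j-1}$ and $1/\log\frac{j+1}j$, then*

$$T_n=B_{n,k}\,(j-1)!\,j^k\nu^{1-j}(1+o_P(1)).$$

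For $0<\alpha<2$ let $\mathcal S_\alpha$ be the totally skewed stable law with characteristic function

$$u\mapsto\exp\int_0^\infty(e^{iux}-1-iuxI\{x\le1\})\,\alpha x^{-\alpha-1}dx .$$

**Theorem 3** *If $\theta_n\to\theta\in[1/2,\infty)$, there are constants $u_n$ and $v_n>0$ such that*

$$\frac{T_n-u_n}{v_n}\xrightarrow{\mathcal D}\begin{cases}\mathcal N(0,1),&\theta=1/2,\\ \mathcal S_{1/\theta},&\theta>1/2.\end{cases}$$

The theorems also hold along subsequences. Normalising by the median and the interquartile range, and using convergence of types, we obtain a criterion.

**Corollary 2** *Under the above conditions, $T_n$ has a nondegenerate normal limit under some deterministic centring and scaling if and only if $\limsup\theta_n\le1/2$.*

These results concern fluctuations, not consistency: under (1), $B_{n,k}\to\infty$. The scaling constants in Theorems 2 and 3 are specified in the proofs, but not in closed form. The proofs use that $K$ is Gaussian, and no claim is made for compactly supported kernels such as those in Birke (2006).

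## References

- G. Ben Arous, L.V. Bogachev and S.A. Molchanov (2005). Limit theorems for sums of random exponentials. *Probab. Theory Related Fields* 132, 579-612.
- P.J. Bickel and M. Rosenblatt (1973). On some global measures of the deviations of density function estimates. *Ann. Statist.* 1, 1071-1095.
- M. Birke (2006). Central limit theorems for the integrated squared error of derivative estimators. Preprint, Ruhr-Universität Bochum.
- N. Castelle and F. Laurent-Bonvalot (1998). Strong approximations of bivariate uniform empirical processes. *Ann. Inst. H. Poincaré Probab. Statist.* 34, 425-480.
- L.H.Y. Chen and Q.-M. Shao (2004). Normal approximation under local dependence. *Ann. Probab.* 32, 1985-2028.
- B.V. Gnedenko and A.N. Kolmogorov (1954). Limit distributions for sums of independent random variables. Addison-Wesley, Cambridge.
- P. Hall (1984a). Central limit theorem for integrated square error of multivariate nonparametric density estimators. *J. Multivariate Anal.* 14, 1-16.
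- P. Hall (1984b). Integrated square error properties of kernel estimators of regression functions. *Ann. Statist.* 12, 241-260.
- A. Janßen (2010). Limit laws for power sums and norms of i.i.d. samples. *Probab. Theory Related Fields* 146, 515-533.
- V.D. Konakov (1978). On a global measure of deviation for an estimate of the regression line. *Theory Probab. Appl.* 22, 858-868.
- H. Liero (1992). Asymptotic normality of a weighted integrated squared error of kernel regression estimates with data-dependent bandwidth. *J. Statist. Plann. Inference* 30, 307-325.
- G. Pólya (1922). Über die Nullstellen sukzessiver Derivierten. *Math. Z.* 12, 36-60.
- M. Schlather (2001). Limit distributions of norms of vectors of positive i.i.d. random variables. *Ann. Probab.* 29, 862-881.
- G. Tusnády (1977). A remark on the approximation of the sample DF in the multidimensional case. *Period. Math. Hungar.* 8, 53-55.

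## Appendix: Proofs

Let $L=\log\nu$ and $\ell=\log(1/h)$, so that $L\asymp\ell\asymp\log n$ and $J=O(\ell)$. We write $x\lesssim y$ if $x\le\ell^Cy$ for large $n$. The constant $C$ does not depend on $j$ or on positions, and is locally bounded in the moment order $\gamma\in(0,\infty)$. Small positive constants are denoted by $c$. A factor is *negligible* if it is $O(n^{-p})$ for every $p$.

### Preliminaries

Define $M=|A|/h$, $\mu_k=\Gamma(k+1/2)/\sqrt\pi\sim\sqrt2(k/e)^k$ and

$$c_j=j^k\nu^{-j},\qquad p_j=(j-1)!\,c_j,\qquad \bar p=\sum_{j\le J}p_j,\qquad d_\gamma=\max_{j\le J}c_j^\gamma\,\Gamma(\gamma j+1).$$

Then $B_{n,k}=\mu_kh^{1-2k}Mc_1$ and $Q_n=\bar p/c_1$. We have

$$c_{J+1}\le\nu^{-1}c_{J-1},\qquad\max_{j\le J+1}je^{-k/j}\to0 .\tag{3}$$

The first relation follows from $c_{j+1}/c_j\le e^{k/j}/\nu$. For the second, $J+1\le4$ if $k\le L$, and $k/(J+1)\ge L/5$ otherwise.

The logarithm of the ratio of consecutive terms of $p_j\gamma^j$ is $k\log(1+1/j)-L+O(\log\ell)$. Hence the maximum is attained at $j=\kappa+o(\ell)$, and Stirling's formula gives, locally uniformly in $\gamma$,

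$$d_\gamma^{1/\gamma}=\ell^{O(1)}\max_{j\le J}p_j\gamma^j=\bar p\,\gamma^\kappa n^{o(1)}.\tag{4}$$

An *envelope* is a random variable $D\ge0$ with $\mathbb ED^\gamma\lesssim d_\gamma$ for all $\gamma>0$. The letter $D$ denotes envelopes and may change from line to line. By (4), a variable whose $L^p$-norms are all negligible multiples of $\bar p$ is bounded by $n^{-1}D$.

For $j\le J+1$ put $y_j=\sqrt{k/j}$ and $s_j^2=2+\exp((y_j+\ell^{-3})^2)$. By (3), $s_j^{2j}=e^{k+o(1)}$. Cauchy's inequality therefore gives

$$\mu_k^{-1}\nu^{-j}|H^{(k)}(t)|^2\lesssim c_js_j^{-2j}\max_{|z-t|\le y_j}|H(z)|^2\tag{5}$$

for $H$ holomorphic on this disc. The same bound holds for $H^{(k+1)}$.

Let $R\subset\mathbb C$ have diameter at most $\ell^2$. A centred Gaussian entire function $H$ has *size* $\sigma$ on $R$ if $\operatorname{Var}\operatorname{Re}(e^{i\phi}H(z))\le\sigma^2/2$ for all $\phi$ and all $z$ within distance $\ell^{-3}$ of $R$. Then $|H(z)|^2/\sigma^2$ is stochastically smaller than a standard exponential variable. The submean inequality for $|H|^{2p}$ gives $\mathbb E\sup_R|H|^{2p}\le4\ell^{10}\sigma^{2p}\Gamma(p+1)$ for all $p>0$. By Hölder's inequality, functions $H_1,\dots,H_j$ of sizes $\sigma_1,\dots,\sigma_j$ satisfy

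$$\mathbb E\prod_{i\le j}\sup_R|H_i|^{2\gamma}\lesssim(\sigma_1\cdots\sigma_j)^{2\gamma}\,\Gamma(\gamma j+1).\tag{6}$$

Let $W_1,W_2$ be independent two-sided Brownian motions, let $\varphi=(2\sqrt\pi)^{1/2}K$, and set

$$F(z)=\int\varphi(z-s)dW_1(s),\qquad G(z)=\int\varphi(z-s)dW_2(s).$$

Then $\mathbb EF(z)F(z')=e^{-(z-z')^2/4}$, so $F$ and $G$ have size $s_j$ where $|\operatorname{Im}z|\le y_j$. The Gaussian counterpart of $T_n$ is

$$S=\int_0^Mr(t)^2dt,\qquad r=r[F,G]=\mu_k^{-1/2}\sum_{j=1}^J(-1)^{j-1}\nu^{-j/2}(GF^{j-1})^{(k)}.\tag{7}$$

Divide $[0,M]$ into $N$ blocks of equal length $\tau\in[\ell,2\ell]$. By (5) and (6), the suprema of $r^2$ and $(r')^2$ over a block are envelopes.

We also need a local version. Let $b=\ell^{2/3}$, define $F_t,G_t$ by restricting the stochastic integrals to $[t-b,t+b]$, and put $r^\circ(t)=r[F_t,G_t](t)$ and $S^\circ=\int_0^M(r^\circ)^2$. For $z=t+x+iv$,

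$$\mathbb E|F(z)-F_t(z)|^2\le2e^{v^2-(b-|x|)_+^2}\le2e^{|z-t|^2-b^2/2}.$$

Replacing one factor at a time and using (5) and (6), we find that

$$\|r(t)-r^\circ(t)\|_p^2/\bar p\quad\text{and}\quad\|S-S^\circ\|_p/\bar p\quad\text{are negligible for every }p\ge1.\tag{8}$$

**Lemma 1** *On a suitable probability space, for each fixed $\gamma\in(0,2]$,*

$$T_n/(\mu_kh^{1-2k})=S+O_P\big(n^{-c}(Md_\gamma)^{1/\gamma}\big).$$

**Proof.** By Tusnády (1977), see also Castelle and Laurent-Bonvalot (1998), independent uniform points $(X_i,U_i)$ of the unit square can be coupled with a Brownian sheet $\mathbf W$ so that

$$\sup_{x,u}\big|\#\{i:X_i\le x,U_i\le u\}-n'xu-\sqrt n\,\mathbf W(x,u)\big|=O_P(\log^2n),\qquad n'=n-\sqrt n\,\mathbf W(1,1).$$

Write $\varepsilon_i=\psi(U_i)$ with $\psi$ the quantile function, and fix a small $\delta>0$. Clipping $\psi$ at $\pm n^{\delta/2}$ changes it negligibly in $L^2$, and with probability tending to one changes no $\varepsilon_i$. Integration by parts in $u$ shows that, with probability tending to one and uniformly in $0\le s\le1/h$,

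$$\sum_iI\{X_i\le hs\}=n'hs+\sqrt{nh}\,W_1(s)+O(n^\delta),\qquad\sum_i\varepsilon_iI\{X_i\le hs\}=\sqrt{nh}\,W_2(s)+O(n^\delta).$$

The Brownian motions are independent because $\int\psi=0$. We may also assume that $|n'/n-1|\le\ell n^{-1/2}$ and that $|W_i(s)-W_i(t)|\le\ell(1+|s-t|)$ for $t\in[0,1/h]$, $s\in\mathbb R$.

Let $m_h(x)=\int K(u)m(x-hu)du$, and define $\tilde F,\tilde G$ by

$$1+\frac{\tilde F(z)}{\sqrt\nu}=\frac1{n'h}\sum_iK\Big(z-\frac{X_i}h\Big),\qquad\frac{\tilde G(z)}{\sqrt\nu}=\frac1{n'h}\sum_iK\Big(z-\frac{X_i}h\Big)(Y_i-m_h(hz)).$$

Let $z=t+iv$ be within distance $\sqrt k$ of $A/h$. The function $s\mapsto K(z-s)$ has integral $1$, and it and its derivative are $\lesssim e^{v^2/2-(s-t)^2/4}$ in modulus. The function $s\mapsto K(z-s)(m(hs)-m_h(hz))$ has integral $0$ by a contour shift, and obeys the same bounds with an additional factor $h$. Integration by parts in $s$ gives $|F(z)|+|G(z)|\lesssim e^{v^2/2}$ and

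$$|\tilde F(z)-F(z)|+|\tilde G(z)-G(z)|\le\eta e^{v^2/2},\qquad\eta=\ell^C(h+n^\delta\nu^{-1/2})\le h^{1/2}n^{-c}.$$

The last inequality uses $\beta<1/2$. Now expand

$$\hat m(hz)-m_h(hz)=\sum_{j=1}^J(-1)^{j-1}\nu^{-j/2}\tilde G\tilde F^{j-1}+\frac{(-1)^J\nu^{-(J+1)/2}\tilde G\tilde F^J}{1+\nu^{-1/2}\tilde F}.$$

By stationarity we may identify $A/h$ with $[0,M]$. For a given block let $\zeta_j$ be the supremum of $\max(1,|F|^2/s_j^2,|G|^2/s_j^2)$ over its $y_j$-neighbourhood. On this neighbourhood

$$|\tilde G\tilde F^{j-1}-GF^{j-1}|\le2j\eta s_j^j\zeta_j^{j/2}.$$

Apply (5) with radius $y_j$ to the $j$-th difference and with radius $y_{J+1}$ to the remainder. The latter is legitimate, since $y_{J+1}^2\le L/2$ implies $\nu^{-1/2}|\tilde F|\lesssim\nu^{-1/4}$ on the disc. The term $h^k(m_h-m)^{(k)}=O((Chk)^k)$ is negligible. Hence, on the block,

$$\big|\mu_k^{-1/2}h^k(\hat m-m)^{(k)}(ht)-r(t)\big|^2\lesssim\eta^2\Big(\sum_{j\le J}c_j\zeta_j^j+\nu c_{J+1}\zeta_{J+1}^{J+1}\Big).$$

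The bracket is an envelope by (3) and (6). The total error is therefore at most $\eta\sum_{i\le N}D_i$, with one envelope for each block. Finally $\sum D_i\le N^{1/2}(\sum D_i^\gamma)^{1/\gamma}$, and Markov's inequality completes the proof. $\square$

The spectral measure of $F$ and $G$ is $\varrho=\mathcal N(0,1/2)$. Split them into positive and negative frequencies, $F=F_++F_-$ and $G=G_++G_-$. The functions $F_+,G_+$ are independent and circularly symmetric. Put $r_+=r[F_+,G_+]$.

**Lemma 2** *(a) On a block, $\sup|r-2\operatorname{Re}r_+|^2\le\nu^{-1}D$.*

*(b) Let $\Phi\ge0$ be nondecreasing with $\Phi(e^x)$ convex in $x$, and let $E$ be standard exponential. Then for every $j\le J$*

$$\mathbb E\Phi(|r_+(0)|^2)\ge cJ^{-1}\,\mathbb E\Phi(c\,c_jE^{j-1}).$$

**Proof.** (a) The function $GF^{j-1}-G_+F_+^{j-1}-G_-F_-^{j-1}$ vanishes for $j=1$. For $j\ge2$ use discs of radius $y_{j-1}$. On their lower halves $F_-$ and $G_-$ have bounded size. By telescoping, the function is there a sum of $j+1$ products, each with one factor of bounded size and $j-1$ factors of size $s_{j-1}$. The upper halves are symmetric. Now apply (5) with index $j-1$, and (6).

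(b) Let $y=y_j$ and $\sigma^2=\mathbb E|F_+(-iy)|^2\le e^{y^2}$, and put $Z=F_+(-iy)/\sigma$, $Z'=G_+(-iy)/\sigma$. Then $F_+=Z\chi+F^\perp$ and $G_+=Z'\chi+G^\perp$, where

$$\chi(z)=\sigma^{-1}\int_0^\infty e^{i\omega z+\omega y}\varrho(d\omega)$$

and the residuals are circularly symmetric and independent of $(Z,Z')$. Multiply both residuals by $w\in\mathbb C$. Then $\Phi(|r_+(0)|^2)$ becomes a subharmonic function of $w$, with the same law for all $|w|=1$. Comparison with $w=0$ gives

$$\mathbb E\Phi(|r_+(0)|^2)\ge\mathbb E\Phi(|Z'\Pi(Z)|^2),$$

where $\Pi$ is a polynomial of degree less than $J$. Its coefficient of $Z^{j-1}$ is $\pm\mu_k^{-1/2}\nu^{-j/2}(\chi^j)^{(k)}(0)$.

Let $\omega_1,\dots,\omega_j$ be independent $\mathcal N(y,1/2)$ variables with sum $\Omega$. Since $jy^2=k$,

$$|(\chi^j)^{(k)}(0)|=\sigma^{-j}e^k\,\mathbb E[\Omega^ke^{-y\Omega};\ \min_i\omega_i>0].$$

By Chebyshev's inequality and (3), with probability at least $1/2-o(1)$ all $\omega_i$ are positive and $|\Omega-jy|\le\sqrt j$. On this event $\Omega^ke^{-y\Omega}\ge(jk)^{k/2}e^{-k-1}$. The squared modulus of the coefficient is thus at least $c\,c_j$.

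It follows that the maximum of $|\Pi|^2$ on the circle of radius $|Z|$ is at least $c\,c_j|Z|^{2j-2}$. By Bernstein's inequality for polynomials, $|\Pi|$ exceeds half its maximum on an arc of angle $1/J$. As $\arg Z$ is uniform and $P(|Z'|\ge1)=1/e$, the assertion follows. $\square$

### Proof of Theorem 2

(i) *The mean.* Let $\mathrm{He}_j$ be the monic Hermite polynomials. The processes $G\,\mathrm{He}_{j-1}(F)$ are mutually uncorrelated, with covariance functions $(j-1)!\,e^{-jt^2/4}$. Hence the variables

$$w_j=\mu_k^{-1/2}\nu^{-j/2}(G\,\mathrm{He}_{j-1}(F))^{(k)}(0)$$

are uncorrelated with variances $p_j$. The coefficient of $\mathrm{He}_{j-1-2i}$ in $x^{j-1}$ is at most $J^{2i}$. So $r(0)=\sum_j\pm(1+O(J^2/\nu))w_j$, and

$$\mathbb ES=M\bar p\,(1+O(J^2/\nu)).\tag{9}$$

(ii) *The variance.* Lemma 2 with $\Phi(x)=x^2$, and the circular symmetry of $r_+(0)$, give $\mathbb Er(0)^4\gtrsim d_2$. Given $F$, the process $r$ is centred Gaussian, with covariance $C_F(t,s)$ say. Therefore

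$$\operatorname{Var}S\ge\mathbb E\operatorname{Var}(S\mid F)=2\int_0^M\!\!\int_0^M\mathbb EC_F(t,s)^2\,ds\,dt .$$

Here $\mathbb EC_F(t,t)^2=\mathbb Er(0)^4/3$ and

$$\|C_F(t,s)-C_F(t,t)\|_2\le\|r(t)\|_4\|r(s)-r(t)\|_4\lesssim|t-s|\,d_2^{1/2}.$$

Integration over $|t-s|\le\ell^{-C}$, with $C$ large, yields $\operatorname{Var}S\gtrsim Md_2$. The block integrals of $(r^\circ)^2$ are 1-dependent, which together with (8) gives the reverse bound. Thus

$$\operatorname{Var}S\sim\operatorname{Var}S^\circ=\ell^{O(1)}Md_2.\tag{10}$$

(iii) *Normality.* Consider centred 1-dependent variables whose sum has variance one, and let $2<\gamma\le3$. The Kolmogorov distance of their sum from $\mathcal N(0,1)$ is at most a constant times the sum of their absolute moments of order $\gamma$ (Chen and Shao, 2004, Theorem 2.6). By (4) and (10), for the standardised $S^\circ$ this bound is

$$\lesssim\frac{Md_\gamma}{(Md_2)^{\gamma/2}}=M^{1-\gamma/2}(\gamma/2)^{\gamma\kappa}n^{o(1)}\le\exp\{-(\gamma/2-1)(\ell-\gamma\kappa)+o(\ell)\}.$$

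Since $\limsup\kappa/\ell<1/2$, this tends to zero for $\gamma$ close to $2$. The errors in (8), (9) and Lemma 1 (with $\gamma=2$) are of smaller order than $(\operatorname{Var}S)^{1/2}$. The theorem follows with $\sigma_n=(\operatorname{Var}S)^{1/2}/(M\bar p)$, whose order is given by (4) and (10). $\square$

### Proof of Theorem 3

Let $\alpha=1/\theta\le2$. The proof has five parts.

(i) *The level of the largest blocks.* Put $q_j=c_j\ell^j$. As a function of real $j\in(0,J]$, $\log q_j$ has second derivative $-k/j^2\le-c$. Let $q$ be the maximum of $q_j$ over real $j$. It is attained at $j_*=k/(L-\log\ell)=\kappa+O(\log\ell)$. Thus

$$q_j\le qe^{-c(j-j_*)^2},\tag{11}$$

and $q_j\ge cq$ for the integer nearest to $j_*$.

Let $\alpha_n=\ell/j_*\to\alpha$. For $x=\alpha_nj$, Stirling's formula gives $\Gamma(x+1)\ell^{-x}\lesssim\exp(-\ell+(x-\ell)^2/\ell)$. With (11) this yields

$$d_{\alpha_n}\lesssim q^{\alpha_n}e^{-\ell},\qquad P(D>xq)\lesssim x^{-\alpha_n}e^{-\ell}\quad(x>0),\tag{12}$$

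and by (4)

$$(Md_\alpha)^{1/\alpha}=M^{1/\alpha}\bar p\,\alpha^\kappa n^{o(1)}\le qn^{o(1)}.\tag{13}$$

Also $p_j/q_j=n^{O(1)}$ and $\bar p/q=n^{O(1)}$.

Apply Lemma 2(b) with $\Phi(x)=\log_+(x/q)$ and $j$ nearest to $j_*$. For large $C$, the event $E\ge\ell+C\log\ell$ implies $c\,c_jE^{j-1}\ge eq$. Hence $\mathbb E\Phi(|r_+(0)|^2)\gtrsim e^{-\ell}$. Since $\mathbb E|r_+(0)|^2\le n^{O(1)}q$, the same expectation is at most $C'\ell P(|r_+(0)|^2>q)+e^{-2\ell}$. Circular symmetry, Lemma 2(a) and (12) now give

$$P(r(0)^2>q)\gtrsim e^{-\ell}.\tag{14}$$

(ii) *Periodisation.* Extend the increments of $W_1,W_2$ on the $i$-th block periodically, and compute $r^\circ$ from these periodic noises. Let $V_i$ be the integral of its square over the block. The $V_i$ are i.i.d., and periodisation changes $r^\circ$ only within distance $b$ of the ends of the block.

For the first block the periodic version of $F$ is

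$$F^{\rm per}(z)=\sum_{\omega\in(2\pi/\tau)\mathbb Z}\varrho_\omega^{1/2}\xi_\omega e^{i\omega z},\qquad\varrho_\omega=2\sqrt\pi\,\tau^{-1}e^{-\omega^2}.$$

Here $\xi_{-\omega}=\bar\xi_\omega$, and the $\xi_\omega$ with $\omega>0$ are independent standard complex normal variables. By Poisson summation,

$$\sum_\omega\varrho_\omega e^{2v\omega}=e^{v^2}(1+O(e^{-\tau^2/4}))\quad\text{uniformly in }v\in\mathbb R.\tag{15}$$

Let $F^\sharp$ be the part of the series with $0<\omega\le3\sqrt L$, and define $G^\sharp$ likewise. Let $r^\sharp$ be $r[F^\sharp,G^\sharp]$ with the sum restricted to $\mathcal I=\{j:|j-j_*|\le\ell^{2/3}\}$. For these $j$ we have $y_j=\sqrt L(1+O(\ell^{-1/3}))$.

Put $\omega_*=\kappa\sqrt L$. Let $\mathcal P$ be the orthogonal projection in $L^2[0,\tau]$ onto the frequencies $\Omega$ with $|\Omega/\omega_*-1|\le\ell^{-1/4}$. We claim that

$$|V_1-V^\sharp|\le\nu^{-1/2}D,\qquad\text{where }V^\sharp=2\int_0^\tau|\mathcal Pr^\sharp|^2 .\tag{16}$$

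The terms with $j\notin\mathcal I$ can be dropped, since $p_j/\bar p$ is negligible for them by (11). The localisation is removed as in (8). For $-\frac32\sqrt L\le\operatorname{Im}z\le0$, both $F^{\rm per}-F^\sharp$ and $\overline{F^\sharp(\bar z)}$ have bounded size, and similarly for $G$. The proof of Lemma 2(a) therefore applies. Up to an error $\nu^{-1/2}D$, it replaces $V_1$ by

$$\int_0^\tau(2\operatorname{Re}r^\sharp)^2=2\int_0^\tau|r^\sharp|^2,$$

which is an envelope.

It remains to insert $\mathcal P$. The coefficient of $e^{i\Omega t}$ in $G^\sharp(F^\sharp)^{j-1}$ has variance at most

$$(j-1)!\sum_{\omega_1+\dots+\omega_j=\Omega}\varrho_{\omega_1}\cdots\varrho_{\omega_j}\le2(j-1)!\,e^{-\Omega^2/j},$$

by (15) with $v=\Omega/j$. Moreover, for $\Omega>0$ and $j\in\mathcal I$,

$$\Omega^{2k}e^{-\Omega^2/j}\le(jk/e)^ke^{-(\Omega-\sqrt{jk})^2/j},\qquad\sqrt{jk}=\omega_*(1+O(\ell^{-1/3})).$$

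Hence $\int_0^\tau|r^\sharp-\mathcal Pr^\sharp|^2$ has mean $\lesssim\bar p\,e^{-c\ell^{3/2}}$. It is also an envelope, so by interpolation all its $L^p$-norms are negligible multiples of $\bar p$. This proves (16).

(iii) *Regular variation.* Let $H(v)=P(V^\sharp>v)$. This function is continuous, because $V^\sharp$ is a nonconstant polynomial in Gaussian variables.

**Lemma 3** *For fixed $x>0$ and $C_0>0$, uniformly in $v\ge q\ell^{-C_0}$,*

$$H(xv)=(x^{-\alpha}+o(1))H(v)+O(\delta_n),\qquad\delta_n=\exp(-\ell-c\ell^{1/4}).$$

**Proof.** Let $\xi$ be the vector of the $O(\ell^{3/2})$ standard complex normal coefficients of $F^\sharp$ and $G^\sharp$. Let $\Theta$ be the diagonal matrix with entries $\omega/\sqrt L\in(0,3]$, and put

$$\mathcal E(\xi)=\langle\Theta\xi,\xi\rangle-\operatorname{tr}\Theta .$$

We first show that, for some $\epsilon_n\to0$, the set $\mathcal G=\{\|\xi\|^2\le\ell^{7/4},\ |\mathcal E(\xi)-\ell|\le\epsilon_n\ell\}$ satisfies

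$$P(V^\sharp>q\ell^{-C_0-1},\ \xi\notin\mathcal G)\le\delta_n.\tag{17}$$

The event $\|\xi\|^2>\ell^{7/4}$ has probability at most $e^{-c\ell^{7/4}}$ and can be discarded.

Let $j\in\mathcal I$. By periodicity and the maximum principle, the maxima of $|F^\sharp|$ and $|G^\sharp|$ over $\operatorname{Im}z\ge-y_j$ are attained on $[0,\tau]-iy_j$. On this segment each value of either function has the form $\sigma\langle\xi,\mathbf e\rangle$, with $\sigma\le s_j$ and a unit vector $\mathbf e$. The nonzero coordinates of $\mathbf e$ have squared moduli proportional to $e^{-(\omega-y_j)^2}$, so $\langle\Theta\mathbf e,\mathbf e\rangle\to1$ uniformly. The derivatives along the segment are at most $3\sqrt Ls_j\|\xi\|$ in modulus.

Take grids of mesh $\ell^{-3}$ on these segments. Let $Z_*$ be the maximum of $|\langle\xi,\mathbf e\rangle|$ over the resulting $\ell^{O(1)}$ vectors. By (5),

$$V^\sharp\lesssim q\max_{j\in\mathcal I}\big((Z_*^2+1)/\ell\big)^j .$$

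Since $j\asymp\ell$, the inequality $V^\sharp>q\ell^{-C_0-1}$ forces $Z_*^2\ge\ell-C\log\ell$.

Fix one vector $\mathbf e$ and let $Z=\langle\xi,\mathbf e\rangle$. We have $P(|Z|^2\ge\ell-C\log\ell)\lesssim e^{-\ell}$ and $P(|Z|^2>\ell+\ell^{1/4})=e^{-\ell-\ell^{1/4}}$. Write $\xi=\xi'+w\mathbf e$, where $\xi'$ is a standard complex normal vector independent of $Z$ and $w=Z-\langle\xi',\mathbf e\rangle$. By Bernstein's exponential inequality, outside an event of probability $e^{-c\ell^{1/4}}$ that is independent of $Z$,

$$|\mathcal E(\xi')|\le\ell^{7/8},\qquad|\langle\xi',\mathbf e\rangle|+|\langle\Theta\xi',\mathbf e\rangle|\le\ell^{1/4}.$$

If in addition $|Z|^2=\ell+O(\ell^{1/4})$, then

$$\mathcal E(\xi)=\mathcal E(\xi')+2\operatorname{Re}(\bar w\langle\Theta\xi',\mathbf e\rangle)+|w|^2\langle\Theta\mathbf e,\mathbf e\rangle=\ell(1+o(1)).$$

A union bound over $\mathbf e$ proves (17).

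Now fix $s\in\mathbb R$ and multiply each coordinate of frequency $\omega$ by $e^{x_\omega/2}$, where $x_\omega=s\omega/\omega_*=O(1/\ell)$. This translates the arguments of $F^\sharp$ and $G^\sharp$, and hence that of $r^\sharp$, by $-is/(2\omega_*)$. The coefficient of $r^\sharp$ at frequency $\Omega$ is thus multiplied by $e^{s\Omega/(2\omega_*)}$. By Parseval's identity $V^\sharp$ is multiplied by $e^{s+o(1)}$, uniformly in $\xi$.

Under this change of variables the Gaussian measure acquires a factor whose logarithm is

$$\sum\big(x_\omega-(e^{x_\omega}-1)|\xi_\omega|^2\big)=-\frac s\kappa\,\mathcal E(\xi)+O(\ell^{-2}\|\xi\|^2),$$

the sum running over all coordinates. On $\mathcal G$ this is $-\alpha s+o(1)$. Apply the map to $\{V^\sharp>v\}\cap\mathcal G$, with $s$ arbitrarily little above $\log x$. This gives

$$H(xv)\ge(x^{-\alpha}-o(1))(H(v)-\delta_n).$$

The same inequality with $(1/x,xv)$ in place of $(x,v)$ gives the upper bound. $\square$

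(iv) *Tails of the block integrals.* Use (14) at the centre of the first block, and apply (12) to $\sup(r')^2$. With probability $\gtrsim e^{-\ell}$, we then have $r^2>q/4$ on a central interval of length $\gtrsim1$. By (8), (12) and (16), it follows that $H(q\ell^{-C})\ge\ell^{-C}e^{-\ell}$ for some $C$.

By Lemma 3, each of $O(\log\ell)$ successive halvings of this level multiplies $H$ by at least $2^{\alpha/2}$. Since $1/N\asymp\ell e^{-\ell}$, a number $a_n$ with $NH(a_n)=1$ satisfies $a_n\gtrsim q$. Lemma 3 then gives $NH(xa_n)\to x^{-\alpha}$.

Suppose $\alpha<2$, and fix $\alpha'\in(\alpha,2)$ and $v_1=q\ell^{-C_0}$. Iteration of Lemma 3 gives $NH(v)\le C(a_n/v)^{\alpha'}$ for $v_1\le v\le a_n$. By (12),

$$N\mathbb E(V^\sharp\wedge v_1)^2\lesssim v_1^{2-\alpha_n}q^{\alpha_n},$$

so the left-hand side is $o(a_n^2)$ when $C_0$ is large. Thus $\limsup Na_n^{-2}\mathbb E(V^\sharp\wedge xa_n)^2\le Cx^{2-\alpha'}$ for $x\le1$.

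For every $\alpha\le2$, (13) and (16) give $N\mathbb E|V_1-V^\sharp|^\alpha=o(a_n^\alpha)$. Both conclusions therefore transfer to $V_1$:

$$NP(V_1>xa_n)\to x^{-\alpha}\quad(x>0),\tag{18}$$

$$\limsup_nNa_n^{-2}\,\mathbb E(V_1\wedge xa_n)^2\le Cx^{2-\alpha'}\quad(0<x\le1,\ \alpha<2).\tag{19}$$

(v) *Conclusion.* Put $\Sigma_n^2=N\mathbb E(V_1\wedge a_n)^2\ge(1+o(1))a_n^2$.

Let $\alpha<2$. A row-wise i.i.d. nonnegative array converges after centring if its summed tails converge to those of a Lévy measure and its truncated second moments vanish as the truncation level tends to zero. The limit has that Lévy measure and no Gaussian part (Gnedenko and Kolmogorov, 1954, §25). By (18) and (19), $a_n^{-1}\sum V_i$ converges after centring to $\mathcal S_\alpha$, and $\Sigma_n=O(a_n)$.

Let $\alpha=2$. By (18) and Fatou's lemma,

$$\Sigma_n^2/a_n^2=\int_0^12xNP(V_1>xa_n)\,dx\to\infty .$$

Also $\sum(V_i-a_n)_+=O_P(a_n)$ by (18). By (13), $N(\mathbb EV_1)^2\le4^{-\kappa}q^2n^{o(1)}=o(a_n^2)$. Lindeberg's theorem, applied to $V_i\wedge a_n$, shows that $\Sigma_n^{-1}\sum V_i$ converges after centring to $\mathcal N(0,1)$.

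It remains to undo the periodisation. Let $U=\int_{-b}^b(r^\circ)^2$. The variable $S^\circ-\sum V_i$ is the difference of two sums, each of at most $N$ independent copies of $U$, plus two end terms bounded by copies of $U$.

The variable $V_1$ dominates the maximum of $\lfloor\tau/(4b)\rfloor$ independent copies of $U$. If $v_0$ is a median of $V_1$, it follows that

$$P(U>v)\le C(b/\tau)P(V_1>v)\qquad(v\ge v_0).$$

By (4) with a small fixed $\gamma$, we have $v_0\lesssim d_\gamma^{1/\gamma}\le hq$. Hence $NP(U>a_n)\to0$ and

$$N\mathbb E(U\wedge a_n)^2\le Nv_0^2+C(b/\tau)\Sigma_n^2=o(\Sigma_n^2).$$

So $S^\circ-\sum V_i$ is a constant plus $o_P(\Sigma_n)$. By (13), the errors in (8) and in Lemma 1 (with $\gamma=\alpha$) are $o_P(a_n)$. The theorem follows, with $v_n=\mu_kh^{1-2k}a_n$ for $\alpha<2$ and $v_n=\mu_kh^{1-2k}\Sigma_n$ for $\alpha=2$. $\square$

### Proof of Theorem 1

Let $S_1$ be defined as $S$, keeping only the term $j=1$ in (7). The correlation function $\rho_k$ of $G^{(k)}$ has spectral density $f_k(\omega)=\omega^{2k}e^{-\omega^2}/\Gamma(k+1/2)$. By Plancherel's identity and Stirling's formula,

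$$2\int\rho_k^2=4\pi\int f_k^2\to2\sqrt\pi,\qquad\int t^2\rho_k(t)^2dt=2\pi\int(f_k')^2=O(1).$$

Consequently

$$\operatorname{Var}S_1=2c_1^2\int(M-|t|)_+\rho_k(t)^2dt\sim2\sqrt\pi Mc_1^2,$$

$$\frac{\alpha_{1,k}}{n^2h^{4k+1}B_{n,k}^2}=\frac2M\int\rho_k^2\sim\frac{2\sqrt\pi}M.$$

The statistic in the theorem therefore equals $(1+o(1))(M/(2\sqrt\pi))^{1/2}(T_n/B_{n,k}-1)$. Passing to subsequences, we distinguish three cases. In the last two, $\lambda=\infty$.

(i) Suppose $2^k/\nu\le h^{1/4}$. Then $J\le4$ and $c_j/c_1\le(2^k/\nu)^{j-1}$, so $Q_n-1\sim2^k/\nu$. Localisation, 1-dependence, (5) and (6) give $\operatorname{Var}(S-S_1)\lesssim h^{1/4}Mc_1^2$. Hence $\sigma_n^2\sim2\sqrt\pi/M$ in Theorem 2. The assertion follows because

$$\Big(\frac M{2\sqrt\pi}\Big)^{1/2}\frac{2^k}\nu=\frac{|A|^{1/2}2^k}{(2\sqrt\pi)^{3/2}nh^{3/2}}\to\lambda .$$

(ii) Suppose $2^k/\nu>h^{1/4}$ and $\theta_n\le1/4$. Then $Q_n\ge1+h^{1/4}$ and $\sigma_n=o(h^{1/4})$. By Theorem 2, $T_n/B_{n,k}-1\ge h^{1/4}/2$ with probability tending to one, and the statistic diverges.

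(iii) Suppose $\theta_n\to\theta\ge1/4$. By the proofs of Theorems 2 and 3, $T_n/(\mu_kh^{1-2k})$ has, after centring, a continuous limit law on a scale of at least $n^{-C}\bar p$. Since $\bar p\ge2^k/\nu^2$ exceeds every power of $n$, this scale is of larger order than $Mc_1$. Hence $P(0\le T_n\le2B_{n,k})\to0$, and the statistic again diverges. $\square$
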